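# Worst-case iteration count and optimal parameter of the DNTB preconditioned GMRES method for space fractional Schrödinger equations with strong repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal and normal with Toeplitz-block (DNTB) splitting of Zhang, Yang and Chen converges for every repulsive nonlinearity. We ask how the cost of the associated GMRES method grows with the strength of the repulsion. We consider one space dimension, $1<\alpha\le2$, a fixed interval and time step, and right preconditioning in exact arithmetic. The worst case is taken over all meshes, all right-hand sides and all diagonal parts of norm at most $\Lambda$. For a splitting parameter $1\le\omega\le\Lambda^{1/2}$, we prove that the number of steps needed to reach a fixed tolerance has order $(\Lambda/\omega)^{1/2}+\omega^{1/\alpha}$, up to a factor $\log^2\Lambda$. Among all mesh-independent parameters, the best growth exponent is exactly $1/(\alpha+2)$, and it is attained at $\omega=\Lambda^{\alpha/(\alpha+2)}$. The lower bound is realized on sufficiently fine meshes by smooth, rapidly oscillating potentials. For potentials with a bounded number of humps, $\omega=\Lambda^{1/2}$ gives $O(\Lambda^{1/4}\log^3(M\Lambda))$ steps on $M$ grid points.

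**Key words.** fractional Laplacian, GMRES, optimal parameter, preconditioning, pseudospectrum, repulsive nonlinearity, Toeplitz matrix

**MSC codes.** 65F08, 65F10, 15B05, 65M22

## 1 Introduction

Fractional Schrödinger equations arise when Lévy paths take the place of Brownian paths in the path integral [14]. We are concerned with the coupled system

$$
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0
\end{cases}
$$

on a bounded interval, with zero exterior values. Here $1<\alpha\le2$, $\gamma>0$, $\beta\ge0$, and the nonlinearity is repulsive, i.e., $\rho<0$. At each time level, the linearly implicit scheme of Wang, Xiao and Yang [17] produces matrices $\imath I+D-T$. The discrete fractional Laplacian $T$ is Toeplitz and positive definite, and the nonlinearity enters through the diagonal matrix $D\le0$.

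For these matrices, Zhang, Yang and Chen [18] introduced the DNTB iteration and its preconditioner, which are of Peaceman–Rachford type [16]. They proved convergence for every $D\le0$ and every parameter $\omega>0$, and selected $\omega$ by minimizing a product of the norms of two Cayley transforms. Estimates of this kind also underlie the methods of Bai et al. [1, 2] and the later methods for attractive nonlinearities [5, 6]. When $D$ has a zero diagonal entry, however, the product in [18] does not depend on $D$, and it tends to $1$ under mesh refinement. The experiments in [18] have $\|D\|_2$ of order $10^{-2}$. Thus neither the theory nor the experiments tell us what strong repulsion costs, or how $\omega$ should respond to it.

There are two natural guesses for the cost when $\|D\|_2\le\Lambda$. If $D$ and $T$ commuted and the imaginary shift were ignored, then $\omega=\Lambda^{1/2}$ would give a condition number $O(\Lambda^{1/2})$, and hence $O(\Lambda^{1/4})$ Krylov steps. Without commutativity, the tight estimates of Giselsson and Boyd [9] for alternating splittings give the exponent $1/2$ in the relevant condition number. The closest work known to us is that of Zhang and White [19] on GMRES acceleration of the alternating direction method of multipliers. They have the exponent $1/2$ in the worst case, and give theoretical and numerical support for $1/4$ in typical cases.

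We show that for $\alpha<2$ neither guess is correct. In the worst case over meshes, potentials and right-hand sides, with the best mesh-independent parameter, right preconditioned DNTB-GMRES needs

$$
\Lambda^{1/(\alpha+2)}
$$

steps, up to a factor $\log^2\Lambda$. The classical choice $\omega=\Lambda^{1/2}$ has the larger exponent $1/(2\alpha)$. The exponent $1/4$ is recovered as an upper bound, with logarithms of the matrix size, when the potential has a bounded number of humps.

The upper bounds use perturbation determinants, in the spirit of Hyvönen and Nevanlinna [12]. Their main ingredient is a comparison pencil in which an eigenvalue $\lambda<\omega$ of $T$ costs about $(\omega/\lambda)^{1/2}$ extra steps, whatever $D$ is. For the lower bound we mix the values $0$ and $\Lambda$ finely, with a slowly varying proportion. The averaged eigenvalue equation then has a complex potential, and it admits exponentially accurate pseudomodes of the kind studied in [7, 8].

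Section 2 fixes the notation. Sections 3 and 4 contain the upper and lower bounds. Section 5 determines the optimal parameter, and Section 6 lists what remains open.

## 2 The discrete system and the DNTB preconditioner

We scale the interval to $[0,1]$, which only changes $\gamma$. Let $\tau$ be the time step, $M\ge2$ and $h=1/(M+1)$. Then

$$
T=\gamma\tau h^{-\alpha}(c_{j-k})_{j,k=1}^M,\qquad
c_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(\alpha/2-k+1)\Gamma(\alpha/2+k+1)},
$$

and the $c_k$ are the Fourier coefficients of $|2\sin(\theta/2)|^\alpha$. The diagonal part is $D=\rho\tau\operatorname{diag}(|u_j|^2+\beta|v_j|^2)$, so every diagonal $D\le0$ can occur. We say that $D$ *samples the potential* $V$ if $D=-\operatorname{diag}(V(jh))$.

The real system matrix and the DNTB preconditioner of [18] are

$$
\mathcal R=\begin{bmatrix}T-D&-I\\ I&T-D\end{bmatrix},\qquad
\mathcal F_\omega=\frac1{2\omega}\begin{bmatrix}\omega I-D&0\\0&\omega I-D\end{bmatrix}
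\begin{bmatrix}\omega I+T&-I\\ I&\omega I+T\end{bmatrix}.
$$

Put $B=-D/\omega$, $S=T/\omega$ and $H=S+\imath\omega^{-1}I$. Identifying $\mathbb R^{2M}$ with $\mathbb C^M$ turns $\frac12\mathcal R\mathcal F_\omega^{-1}$ into

$$
K=(B+H)(I+H)^{-1}(I+B)^{-1}=(I+B)^{-1}+(B-I)(I+H)^{-1}(I+B)^{-1}.\tag{2.1}
$$

The largest relative Euclidean residual after $n$ steps of unrestarted GMRES is

$$
R_n(K)=\max_{\|f\|=1}\ \min_p\|p(K)f\|,
$$

where $p$ runs over the real polynomials with $\deg p\le n$ and $p(0)=1$. For $0<\varepsilon<1$, define

$$
\mathrm{IT}_\varepsilon(K)=\min\{n:R_n(K)\le\varepsilon\},\qquad
\mathrm{IT}_\varepsilon(\omega,\Lambda)=\sup_M\ \sup_{-\Lambda I\le D\le0}\mathrm{IT}_\varepsilon(K).
$$

The constants $c,C>0$ and those implied by $\lesssim$, $\gtrsim$, $\asymp$ may depend on $\alpha$, $\gamma\tau$ and parameters declared fixed. They never depend on $M$, $D$, $\omega$ or $\Lambda$.

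We use the spectral variables $\kappa$ and $z$, related by $\kappa=z/(1+z)$. Direct multiplication gives

$$
\begin{aligned}
K-\kappa I&=(1+z)^{-1}Q(z)(I+H)^{-1}(I+B)^{-1},\\
Q(z)&=(I-zB)H+B-zI=H-zI+B(I-zH).
\end{aligned}\tag{2.2}
$$

The matrix $I-2(I+B)^{-1}K(I+B)$ is the product of the contractions $(I+B)^{-1}(I-B)$ and $(I-H)(I+H)^{-1}$. Hence

$$
\|(K-\kappa I)^{-1}\|\le\|I+B\|/|\operatorname{Re}\kappa|\qquad(\operatorname{Re}\kappa<0).\tag{2.3}
$$

Let $g_z(s)=(s-z)/(1-zs)$. We have $g_z(s)=s^{-1}+(s-s^{-1})/(1-zs)$ and $g_z(s)g_z(1/s)=1$. Therefore, if $\vartheta=\arg z\in(0,\pi]$, then

$$
\arg g_z(s)\in[0,\pi-\vartheta]\quad(s\ge1),\qquad
\arg g_z(s)\in[\vartheta-\pi,0]\quad(0\le s\le1).\tag{2.4}
$$

The conjugate statement holds in the lower half-plane.

Denote the eigenvalues of $T$ by $\lambda_1\le\dots\le\lambda_M$, and put $s_j=\lambda_j/\omega$. For a vector $w$, let $\widehat w(\theta)=\sum_jw_je^{-\imath j\theta}$. For a function $u$, let $u_M=(u(jh))_{j=1}^M$.

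**Lemma 2.1.** *The following statements hold.*

*(a) $\lambda_j\gtrsim j^\alpha$. In particular, $\operatorname{tr}T^{-1}\lesssim1$.*

*(b) $\|(I+H)^{-1}w\|^2\lesssim\omega\int_{-\pi}^{\pi}|\widehat w(\theta)|^2(1+M|\theta|)^{-\alpha}\,d\theta$.*

*(c) If $u\in C_c^\infty(0,1)$, then $Tu_M-\gamma\tau((-\Delta)^{\alpha/2}u)_M\to0$ in the maximum norm as $M\to\infty$.*

*Proof.* We have $\langle Tv,v\rangle\asymp\int(M|\theta|)^\alpha|\widehat v|^2\,d\theta$. For (a), we follow Li and Yau [15]. The first $j$ orthonormal eigenvectors satisfy $\sum_{i\le j}|\widehat v_i|^2\le M$, and this sum has integral $2\pi j$. At most $2j$ of the integral comes from $|\theta|\le j/M$. Thus $j\lambda_j\ge\sum_{i\le j}\lambda_i\gtrsim j^{1+\alpha}$.

It follows that $\langle Tv,v\rangle\gtrsim\int(1+M|\theta|)^\alpha|\widehat v|^2\,d\theta$. By duality, the integral in (b) bounds $\|T^{-1/2}w\|^2$ up to a constant. Also $\|(I+H)^{-1}w\|\le\|S^{-1/2}w\|$, which proves (b).

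Finally, the symbol $h^{-\alpha}|2\sin(h\xi/2)|^\alpha$ is bounded by $|\xi|^\alpha$ and tends to it. Fourier inversion and dominated convergence give (c). $\square$

## 3 Upper bounds for the iteration count

Throughout this section, $\Lambda\ge3$, $1\le\omega\le\Lambda^{1/2}$ and $-\Lambda I\le D\le0$. Set

$$
\delta=\frac1{\log\Lambda},\qquad
\eta=\frac{\omega}{\Lambda}\min\Big\{\frac14,\ \inf_M\frac{\lambda_1}{8}\Big\},\qquad
\Omega=\{z\ne\eta:|\arg(z-\eta)|>\delta\}.
$$

Every $z\in\overline\Omega$ falls into one of two cases.

- **Case I:** $|z|\le2\eta$. Then $\|zB\|\le\frac12$, $4|z|\le s_1$ and $|z|\le1/\omega$.
- **Case II:** $|z|>2\eta$. Then $|\arg z|\ge\delta/4$. Hence $|s-z|\gtrsim\delta\max\{s,|z|\}$ and $|1-zs|\gtrsim\delta\max\{1,|z|s\}$ for all $s\ge0$.

We first convert a scalar function that cancels the poles of $Q^{-1}$ into a residual polynomial.

**Lemma 3.1.** *Suppose that a scalar function $d$ and the product $dQ^{-1}$ are holomorphic near $\overline\Omega$, that $|d(0)|\ge1$, and that*

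$$
|d(z)|+\|d(z)Q(z)^{-1}\|\le e^L\prod_j(1+|z|/x_j)\qquad(z\in\overline\Omega)\tag{3.1}
$$

*for some $L\ge0$ and finitely many $x_j>0$. Then, for $0<\varepsilon<1$, there is a real polynomial $p$ with $p(0)=1$, $\|p(K)\|\le\varepsilon$ and*

$$
\deg p\lesssim(\Lambda/\omega)^{1/2}\big(L+\log(\Lambda/\varepsilon)\big)+\sum_jx_j^{-1/2}.
$$

*Proof.* By (2.2),

$$
(K-\kappa I)^{-1}=(1+z)(I+B)(I+H)Q^{-1},\qquad
HQ^{-1}=(I-zB)^{-1}\big[I-(B-zI)Q^{-1}\big].
$$

So (3.1) holds with $(K-\kappa I)^{-1}$ in place of $Q^{-1}$, once we increase $L$ by $O(\log\Lambda)$ and add two factors with $x_j=1$. We also replace $d(z)$ by $d(z)\overline{d(\bar z)}$. This doubles $L$, repeats each $x_j$, and makes $d$ real on the real axis.

Let $a=\pi/(2\pi-2\delta)$. The function $w=(\eta-z)^a$ maps $\Omega$ onto the right half-plane. Since $\delta\log(1/\eta)\lesssim1$, we have $w(0)\asymp\eta^{1/2}$ and $|z|\le2\eta+C_0|w|^2$, where $C_0=\eta^{1-2a}\asymp1$. Consequently,

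$$
1+|z|/x\le(1+2\eta/x)\,\big|1+w\sqrt{C_0/x}\big|^2 .
$$

With $w_1=w(-1)$, define

$$
\Theta=d\cdot\Big(\frac{w_1+w}{w_1-w}\Big)^n\prod_j\big(1+w\sqrt{C_0/x_j}\big)^{-2},
\qquad
A=\exp\Big(L+\sum_j\sqrt{2\eta/x_j}\Big).
$$

Since $\log(1+t)\le\sqrt t$, both $\Theta$ and $\Theta\,(K-\kappa I)^{-1}$ are bounded by $A$ on $\partial\Omega$. They also remain bounded as $z\to\infty$ in $\Omega$. Moreover,

$$
\log|\Theta(0)|\ge cn\sqrt\eta-C\sum_j\sqrt{\eta/x_j}.\tag{3.2}
$$

In the $\kappa$-plane, $\Omega$ becomes the exterior of a lens. Its boundary $\Gamma$ has length at most $\pi$ and distance at least $\eta/2$ from $0$. Outside the lens, $\Theta$ is holomorphic, with a pole of order at most $n$ at $\kappa=\infty$. Let $P$ be its polynomial part there, which has real coefficients. Contracting a large circle to $\Gamma$ gives

$$
P(K)=\frac1{2\pi\imath}\int_\Gamma\Theta\,(\kappa I-K)^{-1}\,\mathrm d\kappa,\qquad
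P(0)=\Theta(0)+\frac1{2\pi\imath}\int_\Gamma\Theta\,\frac{\mathrm d\kappa}{\kappa}.
$$

Thus $\|P(K)\|\le A$ and $|P(0)|\ge|\Theta(0)|-A/\eta$. By (3.2), an $n$ of the stated size gives $|\Theta(0)|\ge2A/(\eta\varepsilon)$. Take $p=P/P(0)$. $\square$

For a matrix $X$, write $\Pi(X)=\prod_j(1+\sigma_j(X))$, where the $\sigma_j$ are the singular values. Since $\sigma_j(I+X)\le1+\sigma_j(X)$,

$$
|\det(I+X)|\le\Pi(X),\qquad\|\operatorname{adj}(I+X)\|\le\Pi(X).\tag{3.3}
$$

**Theorem 3.1.** *Let $\Lambda\ge3$, $1\le\omega\le\Lambda^{1/2}$, $-\Lambda I\le D\le0$ and $0<\varepsilon<1$. There is a real polynomial $p$ with $p(0)=1$, $\|p(K)\|\le\varepsilon$ and*

$$
\deg p\lesssim\big((\Lambda/\omega)^{1/2}+\omega^{1/\alpha}\big)\log^2\Lambda+(\Lambda/\omega)^{1/2}\log(1/\varepsilon).
$$

*Proof.* We work in an orthonormal eigenbasis of $T$. Let $J=\operatorname{diag}(\min\{s_j^2,1\})$, and define

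$$
Q_0(z)=(I-zB)S+B-zJ,\qquad d(z)=\det Q(z)/\det Q_0(z).
$$

Then $|d(0)|=|\det(I+\imath(T-D)^{-1})|\ge1$. We shall see that $Q_0$ is invertible on $\overline\Omega$, so that $d$ and $dQ^{-1}$ are holomorphic there.

*Case I.* The Hermitian part of

$$
(I-zB)^{-1}Q_0=S+(I-zB)^{-1}B-z(I-zB)^{-1}J
$$

is at least $S-2|z|I\ge S/2$. Hence $Q_0^{-1}(I-zB)=S^{-1/2}YS^{-1/2}$ with $\|Y\|\le2$. The matrix

$$
(I-zB)^{-1}(Q-Q_0)=\imath\omega^{-1}I-z(I-zB)^{-1}(I-J)
$$

has norm $O(1/\omega)$. Thus $Q_0^{-1}(Q-Q_0)$ has trace norm $O(\operatorname{tr}T^{-1})=O(1)$. By (3.3), $|d|+\|dQ^{-1}\|\lesssim\omega$.

*Case II.* Let $W=\operatorname{diag}(q_j)$ and $G=\operatorname{diag}(g_j)$, where

$$
q_j=1-zs_j,\qquad
g_j=\begin{cases}g_z(s_j),&s_j\ge1,\\ s_j,&s_j<1.\end{cases}
$$

Then $Q_0=(G+B)W$. By (2.4), all $g_j$ lie in a sector of opening at most $\pi-\delta/4$ that has the positive axis as one edge. After rotating the bisector of this sector onto the positive axis, $G+B$ has Hermitian part at least $\sin(\delta/8)|G|$. So $Q_0$ is invertible, and

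$$
Y=|G|^{1/2}(G+B)^{-1}|G|^{1/2}\quad\text{satisfies}\quad\|Y\|\lesssim\delta^{-1}.
$$

Next, $Q=(G+B)(W-\imath z\omega^{-1}I)+E$, where $E$ is diagonal with entries

$$
e_j=\imath\omega^{-1}(1+zg_j)-z\max\{1-s_j^2,0\}.
$$

With $Z=|G|^{1/2}W$, it follows that

$$
ZQ_0^{-1}QZ^{-1}=I+X,\qquad X=-\imath z\omega^{-1}W^{-1}+YE(|G|W)^{-1}.
$$

We have $|q_j|\gtrsim\delta\max\{1,|z|s_j\}$ and $|g_jq_j|\gtrsim\delta s_j$. Therefore $X$ is a matrix of norm $O(1)$ times the diagonal matrix with entries

$$
\delta^{-2}\big(\lambda_j^{-1}+\mathbf 1_{\{s_j<1\}}|z|/s_j\big).
$$

Lemma 2.1(a) now gives

$$
\Pi(X)\le e^{C\delta^{-2}}\prod_{s_j<1}\Big(1+\frac{C|z|}{\delta^2s_j}\Big).
$$

Furthermore, $dQ^{-1}=Z^{-1}\operatorname{adj}(I+X)\,Y|G|^{-1/2}$ and $\|G^{-1}\|\lesssim\delta^{-1}\omega(1+|z|)$. Hence

$$
|d|+\|dQ^{-1}\|\lesssim\delta^{-3}\omega(1+|z|)\,\Pi(X).
$$

Thus (3.1) holds in both cases. We can take $L\lesssim\log^2\Lambda$, the values $x_j=c\delta^2s_j$ for $s_j<1$, and one further value $x_j=1$. Finally,

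$$
\sum_jx_j^{-1/2}\lesssim1+\delta^{-1}\omega^{1/2}\sum_{j\le C\omega^{1/\alpha}}j^{-\alpha/2}\lesssim\omega^{1/\alpha}\log^2\Lambda ,
$$

and Lemma 3.1 applies. $\square$

The term $\omega^{1/\alpha}$ can be removed if the potential crosses the level $\omega$ only a few times. We use the following theorem of Beckermann and Townsend [4, Section 5.2]: a real positive semidefinite Hankel matrix of order $M\ge2$ satisfies $\sigma_j\le Ce^{-cj/\log M}\sigma_1$, with absolute constants.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that $\{j:-D_{jj}>\omega\}$ is a union of at most $m\ge1$ intervals of consecutive indices. Then the polynomial can be chosen with*

$$
\deg p\lesssim(\Lambda/\omega)^{1/2}\big(m\log^3(M\Lambda)+\log(1/\varepsilon)\big).
$$

*Proof.* We may assume $m\le M$. Partition the indices into at most $2m+1$ intervals, on each of which either $B>I$ or $B\le I$. Let $T_0$ be the corresponding block diagonal part of $T$, and let $S_0=T_0/\omega$. The inverse of a principal block of $T$ is dominated by the same block of $T^{-1}$. Hence $T_0\ge\lambda_1I$ and $\operatorname{tr}T_0^{-1}\lesssim1$.

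For $\alpha<2$ and $k\ge1$, the beta integral gives

$$
-c_k=\frac{\sin(\pi\alpha/2)}\pi\int_0^1t^{k-1-\alpha/2}(1-t)^\alpha\,dt .
$$

So the Hankel matrix $(-c_{i+j-1})_{i,j=1}^M$ is positive semidefinite, which is also evident for $\alpha=2$. The difference $T-T_0$ is a sum of at most $4m$ blocks. Up to transposition and reversal of order, each is $-\gamma\tau h^{-\alpha}$ times a submatrix of this Hankel matrix. Thus

$$
\sigma_j(T-T_0)\lesssim M^3e^{-cj/(m\log M)}.\tag{3.4}
$$

Now take $Q_0=(I-zB)(S_0+g_z(B))$ and $d=\det Q/\det Q_0$. On $\overline\Omega$ we have

$$
Y=S_0^{1/2}(S_0+g_z(B))^{-1}S_0^{1/2},\qquad\|Y\|\lesssim\delta^{-1}.
$$

Indeed, in Case I the Hermitian part of $S_0+g_z(B)$ is at least $S_0/2$. In Case II we use (2.4) and a rotation on each block separately. It follows that $\|Q_0^{-1}\|\lesssim\omega\delta^{-2}$ and

$$
Q_0^{-1}Q=I+X,\qquad X=T_0^{-1/2}YT_0^{-1/2}(\imath I+T-T_0).
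$$

The part of $X$ containing $\imath I$ has trace norm $O(\delta^{-1})$. By (3.4) and Weyl's singular value inequalities, $\log\Pi(X)\lesssim m\log^3(M\Lambda)$.

The same estimate bounds $\log(1/|d(0)|)$, because

$$
1/d(0)=\det\big(I-(T-D+\imath I)^{-1}(\imath I+T-T_0)\big)
$$

and $(T-D+\imath I)^{-1}$ has trace norm at most $\operatorname{tr}T^{-1}$. Apply (3.3) and Lemma 3.1 to $d/d(0)$. $\square$

**Remark 3.1.** Both theorems bound $\|p(K)\|$. They therefore apply to left preconditioning after $\varepsilon$ is divided by the condition number of $\mathcal F_\omega$. This adds $O((\Lambda/\omega)^{1/2}\log(M\Lambda))$ steps.

## 4 Lower bounds for the iteration count

From now on, $\varepsilon\in(0,1)$ is fixed. We begin with two obstructions that are already present for commuting matrices. For a normal matrix, the worst-case residual over complex polynomials equals $\min_p\max_j|p(\kappa_j)|$, where the $\kappa_j$ are the eigenvalues [11, 13]. Restricting to real polynomials can only increase it.

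**Theorem 4.1.** *Let $\omega>0$. The following bounds hold for all sufficiently large $M$.*

*(a) If $D$ samples a continuous potential $V$ with range $[0,\Lambda]$, then $\mathrm{IT}_\varepsilon(K)\gtrsim(\Lambda/\omega)^{1/2}$.*

*(b) If $D=0$, then $\mathrm{IT}_\varepsilon(K)\gtrsim\omega^{1/2}$.*

*Proof.* (a) Let $\kappa_0,\dots,\kappa_n$ be the extreme points of the Chebyshev polynomial of degree $n$ on $[\omega/(\omega+\Lambda),1]$. For $\operatorname{diag}(\kappa_i)$, some unit vector $(t_i)$ has residual at least $1/\cosh(2n\sqrt{\omega/\Lambda})$ at step $n$. All its entries are then nonzero.

Choose $x_i$ with $\omega/(\omega+V(x_i))=\kappa_i$, and let $\mathbf e_i$ be the coordinate vector of a nearest grid point. By (2.1) and Lemma 2.1(b), $K\mathbf e_i-\kappa_i\mathbf e_i\to0$ as $M\to\infty$, while $\|K\|$ stays bounded. For $f=\sum t_i\mathbf e_i$, the Gram matrix of $f,Kf,\dots,K^nf$ therefore tends to the nonsingular Gram matrix of the diagonal problem. Hence

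$$
\liminf_{M\to\infty}R_n(K)\ge1/\cosh\big(2n\sqrt{\omega/\Lambda}\big),
$$

which proves (a).

(b) We may assume $\omega\ge1$. Fix $0\ne\chi\in C_c^\infty(0,1)$, and let $u=\chi(x)e^{\imath\xi x}$ with $\xi\ge1$. Plancherel's theorem gives

$$
\|(-\Delta)^{\alpha/2}u-\xi^\alpha u\|_{L^2}\lesssim\xi^{\alpha-1}\le\xi^{\alpha/2}.
$$

Apply Lemma 2.1(c) to finitely many such functions. For large $M$, every point of $[0,\omega]$ is then within $O(1)$ of some $\sqrt{\lambda_j}$. So the angles $\theta_j=2\arctan\sqrt{s_j}$ form an $O(\omega^{-1/2})$-net of $[0,\pi]$.

The matrix $K=H(I+H)^{-1}$ is normal, and its eigenvalues satisfy $|\kappa_j-\sin^2(\theta_j/2)|\le1/\omega$. Let $\deg p\le n\le\omega^{1/2}$ and $p(0)=1$, and put $A=\max_{[0,1]}|p|\ge1$. Bernstein's inequality gives $|p(\sin^2(\theta_j/2))|\ge(1-Cn\omega^{-1/2})A$ for some $j$. The Markov and Bernstein–Walsh inequalities give $|p'|\lesssim n^2A$ within distance $n^{-2}$ of $[0,1]$. Consequently $R_n(K)\ge1-Cn\omega^{-1/2}$. $\square$

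The remaining obstruction comes from pseudo-eigenvalues on two rays in the right half-plane. Fix $\frac12<\nu<\nu_1<\nu_2<1$ and $0<r_0<1$, and put

$$
\psi=\pi-\frac{\pi}{2\nu_2}\in\Big(0,\frac\pi2\Big),\qquad
\mathcal E=\{re^{\pm\imath\psi}:0\le r\le r_0\},\qquad
\mathcal E_n=\{\kappa\in\mathcal E:|\kappa|\ge n^{-1/\nu_1}\}.
$$

**Lemma 4.1.** *There are constants $C_1$ and $n_0$ with the following property. Let $n\ge n_0$, and let $K$ be a matrix of any order such that*

$$
\|(K-\kappa I)^{-1}\|\le n^4/|\operatorname{Re}\kappa|\qquad(\operatorname{Re}\kappa<0),\tag{4.1}
$$

$$
\sigma_{\min}(K-\kappa I)\le\exp(-C_1n|\kappa|^\nu)\qquad(\kappa\in\mathcal E_n).\tag{4.2}
$$

*Then $R_n(K)>\varepsilon$.*

*Proof.* Write $\|p\|_{\mathcal E}=\max_{\mathcal E}|p|$. Every polynomial of degree at most $n$ satisfies

$$
|p(\kappa)|\le\|p\|_{\mathcal E}\exp(Cn|\kappa|^{\nu_2})\qquad(\kappa\in\mathbb C).\tag{4.3}
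$$

For $|\kappa|\ge r_0$, this follows from the Bernstein–Walsh inequality on one segment. The disc $|\kappa|<r_0$ is cut by $\mathcal E$ into two sectors of opening at most $\pi/\nu_2$. In each, the circular arc has harmonic measure $O(|\kappa|^{\nu_2})$, so the two-constants theorem gives (4.3).

We next choose the right-hand side. Fix an integer $\ell$ with $\ell(1/\nu_1-1/\nu_2)>4$. Take the nodes

$$
\kappa_i=n^{-1/\nu_1}(\log n)^ie^{\imath\psi}\qquad(0\le i<\ell),
$$

with weights $t_0=1$ and $t_i=(\log n)^{-1/2}$ for $1\le i<\ell$. Add an $n^{-3}$-net of $\mathcal E_n$ consisting of $O(n^3)$ nodes, each with weight $n^{-4}$. For each node, let $y_i$ be a unit vector with $\|(K-\kappa_iI)^*y_i\|=\sigma_{\min}(K-\kappa_iI)$.

Following Bang [3], choose the signs in $f=\sum\pm t_iy_i$ so that $\|f\|$ is maximal. Reversing one sign cannot increase the norm. Hence

$$
|\langle f,y_i\rangle|\ge t_i\quad\text{for all }i,\qquad\|f\|\le\sum t_i=1+o(1).
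$$

Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in $K$.

Let $p$ be a minimizing polynomial for $f$ at step $n$, so that $\|p(K)f\|\le2$. Define the vector polynomial $F$ by

$$
(\kappa I-K)F(\kappa)=p(\kappa)f-p(K)f.\tag{4.4}
$$

By (4.1) and (4.3),

$$
\|F(\kappa)\|\lesssim n^6\|p\|_{\mathcal E}\exp(C'n|\kappa|^{\nu_2})\tag{4.5}
$$

on the line $\operatorname{Re}\kappa=-n^{-2}$. To the right of this line,

$$
\operatorname{Re}(\kappa+n^{-2})^{\nu_2}\ge\cos(\pi\nu_2/2)\,|\kappa+n^{-2}|^{\nu_2}.
$$

Apply the maximum principle to $F(\kappa)\exp(-Cn(\kappa+n^{-2})^{\nu_2})$ with $C$ large. It extends (4.5) to the whole half-plane, with a larger $C'$.

Set $C_1=C'+1$. On $\mathcal E_n$ we have $|\kappa|^{\nu_2}\le|\kappa|^\nu$ and $n|\kappa|^\nu\ge n^{1-\nu/\nu_1}$. Pairing (4.4) with $y_i$ and using (4.2), we obtain for large $n$

$$
t_i|p(\kappa_i)|\le\|p(K)f\|+n^{-5}\|p\|_{\mathcal E}.\tag{4.6}
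$$

Applied on the net, this estimate and Markov's inequality give $|p|\le2n^4+O(n^{-1})\|p\|_{\mathcal E}$ on $\mathcal E_n$. By (4.3), $|p|\lesssim\|p\|_{\mathcal E}$ on the disc $|\kappa|\le n^{-1/\nu_2}$. Cauchy's estimate then shows that $p$ varies by $o(\|p\|_{\mathcal E})$ on $|\kappa|\le n^{-1/\nu_1}$. It follows that $\|p\|_{\mathcal E}\le3n^4$.

Finally, interpolate $p$ at $\kappa_0,\dots,\kappa_{\ell-1}$. By Hermite's formula on the circle $|\kappa|=n^{-1/\nu_2}$, the error at $0$ is

$$
O\Big(n^4\prod_{i<\ell}|\kappa_i|n^{1/\nu_2}\Big)=o(1).
$$

The Lagrange coefficients at $0$ are $\prod_{j\ne i}(1-\kappa_i/\kappa_j)^{-1}$. They equal $1+o(1)$ for $i=0$ and $O(1/\log n)$ otherwise. Thus (4.6) yields $1=p(0)\le\|p(K)f\|+o(1)$, and $R_n(K)\ge1-o(1)$. $\square$

The next lemma is an explicit version, for the nonlocal operator, of the wave packet construction in [7, 8].

**Lemma 4.2.** *Fix $x_*>0$ and a compact set $\mathcal Z\subset\mathbb C\setminus\mathbb R$. For all large $k$ and all $\zeta\in\mathcal Z$, there is $0\ne u\in C_c^\infty(-x_*,x_*)$ with*

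$$
\big\|\big(k^{-\alpha}(-\Delta)^{\alpha/2}-1-\zeta x\big)u\big\|_{L^2(\mathbb R)}\le e^{-ck}\|u\|_{L^2(\mathbb R)}.
$$

*Proof.* After a reflection we may assume $\operatorname{Im}\zeta>0$. Let $\chi\in C_c^\infty(\frac14,2)$ equal $1$ on $[\frac12,\frac32]$, and put

$$
\Phi(\xi)=\zeta^{-1}\int_1^\xi(t^\alpha-1)\,dt,\qquad
v(x)=\int\chi(\xi)e^{\imath k(x\xi-\Phi(\xi))}\,d\xi .
$$

On $[\frac14,2]$ we have $-\operatorname{Im}\Phi\asymp(\xi-1)^2$. Integration by parts gives

$$
\big(k^{-\alpha}(-\Delta)^{\alpha/2}-1-\zeta x\big)v=\frac{\zeta}{\imath k}\int\chi'(\xi)e^{\imath k(x\xi-\Phi(\xi))}\,d\xi .
$$

By Plancherel's theorem, the right side has norm $O(e^{-ck})$, whereas $\|v\|_{L^2}\gtrsim k^{-3/4}$.

Since $\Phi'(1)=0$, we have $\operatorname{Im}\Phi(\xi+\imath y)\le-c(\xi-1)^2+Cy^2$ near $[\frac12,\frac32]$. For $|x|\ge x_*/2$, deform this segment into the broken line through $1+\imath y_0\operatorname{sgn}x$, with a small fixed $y_0>0$. On the whole new contour, the exponential has modulus at most $e^{-ck}$.

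For $i,j\le2$, the functions $x^iv^{(j)}$ are integrals of the same form. Their amplitudes are $O(k^2)$ and continue analytically from $[\frac12,\frac32]$. Hence

$$
|v^{(j)}(x)|\lesssim k^2e^{-ck}(1+x^2)^{-1}\qquad(|x|\ge x_*/2,\ j\le2).
$$

Let $u$ be $v$ times a fixed cutoff in $C_c^\infty(-x_*,x_*)$ that equals $1$ on $|x|\le x_*/2$. Then $\|u-v\|_{H^2}+\|x(u-v)\|_{L^2}$ is exponentially small, and the claim follows. $\square$

**Theorem 4.2.** *Fix $\nu\in(1/\alpha,1)$. There are constants $C_2\ge1$ and $n_1$ with the following property. For $n\ge n_1$ and $\Lambda>0$, there is $V\in C_c^\infty(0,1)$ with range $[0,\Lambda]$ such that, if $D$ samples $V$ and $M$ is sufficiently large, then $\mathrm{IT}_\varepsilon(K)>n$ for every $\omega$ satisfying*

$$
\omega\ge(C_2n)^\alpha,\qquad n^{1/\nu}\le\Lambda/\omega\le n^3.\tag{4.7}
$$

*Proof.* Fix $\nu<\nu_1<\nu_2<1$. We choose $r_0$ small, then $C_1$ as in Lemma 4.1, and then $C_2$ and $n_1$ large. Put $b=\Lambda/\omega$. Condition (4.1) follows from (2.3), so it suffices to arrange (4.2).

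*Step 1: the potentials.* Choose disjoint intervals $I_l\subset(0,1)$, $l\ge0$, of lengths $|I_l|=c\,2^{-(\nu-1/\alpha)l}$. Let $\phi$ increase linearly from $0$ to $4^{1-l}r_0^2$ on $I_l$, and let it vanish elsewhere. Then $0\le\phi\le1$.

Divide $(0,1)$ into $i$ equal cells. In each cell, mark a subinterval whose length is the integral of $\phi$ over the cell. Smoothing the indicator of the marked set gives $\chi_i\in C_c^\infty(0,1)$ with range $[0,1]$. We can arrange that $\{0<\chi_i<1\}$ is a finite union of intervals whose total length tends to $0$. Then $\chi_i\rightharpoonup\phi$ in $L^2$.

Let $V_i=\Lambda\chi_i$. For nonreal $z$, the function $g_z$ is bounded on $[0,b]$, so

$$
g_z(V_i/\omega)\ \rightharpoonup\ \widetilde g:=(1-\phi)g_z(0)+\phi g_z(b)=-z-\phi\,\frac{1-z^2}{z-1/b}.\tag{4.8}
$$

*Step 2: the averaged equation.* Fix $\omega$ satisfying (4.7) and $\kappa=re^{\pm\imath\psi}\in\mathcal E_n$, and let $z=\kappa/(1-\kappa)$. Put

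$$
z_1=\frac{z-\imath/\omega}{r},\qquad z_2=\frac{r(1-z^2)}{z-1/b}.
$$

By (4.7), both $1/(\omega r)$ and $1/(br)$ tend to $0$ uniformly as $n\to\infty$. Thus $z_1$ and $z_2$ differ from $e^{\pm\imath\psi}$ and $e^{\mp\imath\psi}$, respectively, by $O(r_0)+o(1)$. There is consequently $t\in[\frac12,2]$ such that $q=z_1+tz_2$ is real and lies in $[\cos\psi,3]$.

Choose $l$ with $2^{-l-1}r_0<r\le2^{-l}r_0$, and $x_0\in I_l$ with $\phi(x_0)=tr^2$. This point has distance at least $|I_l|/32$ from the ends of $I_l$. In the variable $X=(x-x_0)/|I_l|$, we have $\phi/r^2=t+\sigma X$ on $I_l$, with $4\le\sigma\le16$. On functions supported in $I_l$, it follows that

$$
\frac{\gamma\tau}{\omega}(-\Delta)^{\alpha/2}+\frac\imath\omega+\widetilde g
=rq\big(k^{-\alpha}(-\Delta_X)^{\alpha/2}-1-\zeta X\big),
$$

where

$$
\zeta=\frac{\sigma z_2}{q},\qquad
k=|I_l|\Big(\frac{q\omega r}{\gamma\tau}\Big)^{1/\alpha}\gtrsim\omega^{1/\alpha}r^\nu\ge C_2nr^\nu .
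$$

The number $\zeta$ stays in a fixed compact subset of $\mathbb C\setminus\mathbb R$, and $nr^\nu\ge n^{1-\nu/\nu_1}$. Lemma 4.2 and Lemma 2.1(c) provide $0\ne u\in C_c^\infty(I_l)$ with

$$
\limsup_{M\to\infty}\frac{\|Hu_M+(\widetilde gu)_M\|}{\|u_M\|}\le3e^{-ck}.\tag{4.9}
$$

*Step 3: return to the matrix.* Let $D$ sample $V_i$, and put $w_i=(g_z(V_i/\omega)-\widetilde g)u$. By (4.8), these continuous functions tend weakly to $0$ in $L^2$. Splitting the integral in Lemma 2.1(b) at $|\theta|=hR$ gives

$$
\limsup_{M\to\infty}h\|(I+H)^{-1}(w_i)_M\|^2
\lesssim\omega\int_{-R}^R\Big|\int_0^1w_ie^{-\imath\xi x}dx\Big|^2d\xi+\omega R^{-\alpha}\|w_i\|_{L^2}^2.\tag{4.10}
$$

The right side tends to $0$ if first $i\to\infty$ and then $R\to\infty$.

Write $G=g_z(B)$, and consider

$$
y=(I+B)(I-G)u_M=(1+z)(I-B^2)(I-zB)^{-1}u_M .
$$

At grid points where $\chi_i\in\{0,1\}$, we have $|y_j|\ge|u(jh)|/2$. So $\|y\|\ge\|u_M\|/3$ when $i$, and then $M$, are large. We also have

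$$
(H+G)(I+H)^{-1}(I-G)=(I-G)(I+H)^{-1}(H+G),\qquad Q=(I-zB)(H+G).
$$

Together with (2.2), these identities give

$$
(K-\kappa I)y=(I-B)(I+H)^{-1}(H+G)u_M .
$$

Since $(H+G)u_M=Hu_M+(\widetilde gu)_M+(w_i)_M$, estimates (4.9) and (4.10) imply

$$
\limsup_{i\to\infty}\ \limsup_{M\to\infty}\ \sigma_{\min}(K-\kappa I)\le9n^3e^{-ck}\le\tfrac14\exp(-C_1nr^\nu),
$$

provided that $C_2$ and $n_1$ are large.

The admissible pairs $(\omega,\kappa)$ form a compact set. By (2.1), $K-\kappa I$ is Lipschitz on this set, uniformly in $i$ and $M$. Applying the last estimate on a sufficiently fine finite net gives one index $i$ for which (4.2) holds for all admissible $\omega$ and all large $M$. Take $V=V_i$ and apply Lemma 4.1. $\square$

## 5 The optimal parameter and complexity

We now combine the bounds. Put

$$
n_\star=\Lambda^{1/(\alpha+2)},\qquad\omega_\star=\Lambda^{\alpha/(\alpha+2)} .
$$

**Theorem 5.1.** *Let $1<\alpha\le2$, $0<\varepsilon<1$ and $\Lambda\ge3$. The following statements hold with constants depending only on $\alpha$, $\gamma\tau$ and $\varepsilon$.*

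*(a) For $1\le\omega\le\Lambda^{1/2}$,*

$$
(\Lambda/\omega)^{1/2}+\omega^{1/\alpha}\ \lesssim\ \mathrm{IT}_\varepsilon(\omega,\Lambda)\ \lesssim\ \big((\Lambda/\omega)^{1/2}+\omega^{1/\alpha}\big)\log^2\Lambda .
$$

*(b) We have*

$$
n_\star\lesssim\inf_{\omega>0}\mathrm{IT}_\varepsilon(\omega,\Lambda)\le\mathrm{IT}_\varepsilon(\omega_\star,\Lambda)\lesssim n_\star\log^2\Lambda .
$$

*Any choice $\omega=\omega(\Lambda)$ with $\mathrm{IT}_\varepsilon(\omega,\Lambda)\le n_\star\Lambda^{o(1)}$ as $\Lambda\to\infty$ satisfies $\omega=\omega_\star\Lambda^{o(1)}$.*

*(c) There is a single smooth potential $0\le V\le\Lambda$ such that, for every $0<\omega\le\Lambda^{1/2}$, we have $\mathrm{IT}_\varepsilon(K)\gtrsim n_\star$ on all sufficiently fine meshes.*

*Proof.* Fix $\nu\in(1/\alpha,1)$, and let $n=\lfloor\min\{\omega^{1/\alpha}/C_2,(\Lambda/\omega)^\nu\}\rfloor$. If $n\ge n_1$, apply Theorem 4.2 with the height $\omega n^{1/\nu}\le\Lambda$. Otherwise use $\mathrm{IT}_\varepsilon\ge1$. Together with Theorem 4.1, this gives, for every $\omega>0$,

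$$
\mathrm{IT}_\varepsilon(\omega,\Lambda)\gtrsim(\Lambda/\omega)^{1/2}+\omega^{1/2}+\min\{\omega^{1/\alpha},(\Lambda/\omega)^\nu\}.\tag{5.1}
$$

For $1\le\omega\le\Lambda^{1/2}$, the minimum equals $\omega^{1/\alpha}$. Theorem 3.1 then completes the proof of (a).

For (b), note that $\max\{\omega^{1/2},(\Lambda/\omega)^\nu\}\ge\Lambda^{1/(2+1/\nu)}$. Writing $\omega=x\omega_\star$, we obtain from (5.1)

$$
\mathrm{IT}_\varepsilon(\omega,\Lambda)\gtrsim\min\big\{n_\star(x^{-1/2}+x^{1/\alpha}),\ \Lambda^{1/(2+1/\nu)}\big\}.
$$

Since $1/\nu<\alpha$, the second entry exceeds $n_\star$ by a positive power of $\Lambda$. This proves the lower bound and the assertion about $\omega$. The upper bound is (a) at $\omega=\omega_\star$.

For (c), we may assume that $\Lambda$ is large. Take $V$ from Theorem 4.2 with $n=\lfloor n_\star/C_2\rfloor$. Every $\omega\in[\omega_\star,\Lambda^{1/2}]$ satisfies (4.7). For $\omega\le\omega_\star$, Theorem 4.1(a) applies to the same $V$. $\square$

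**Remark 5.1.** For $\alpha=3/2$, the optimal exponent is $2/7$, attained at $\omega=\Lambda^{3/7}$. The choices $\omega=1$ and $\omega=\Lambda^{1/2}$ have exponents $1/2$ and $1/3$. For a single-humped potential such as a multiple of $\operatorname{sech}^2$, Theorem 3.2 with $\omega=\Lambda^{1/2}$ gives $O(\Lambda^{1/4}\log^3(M\Lambda))$ steps.

**Remark 5.2.** For fixed $\omega$, the Toeplitz matrix $(\omega+\imath)I+T$ is the same at every time level, and its Hermitian part is positive definite. Once the first column of its inverse has been computed, the Gohberg–Semencul formula [10] applies $\mathcal F_\omega^{-1}$ in $O(M\log M)$ operations. After this setup, $n$ GMRES steps cost $O(nM\log M+n^2M)$ operations.

## 6 Concluding remarks

With the best mesh-independent parameter, the worst-case cost of right preconditioned DNTB-GMRES grows with the strength of the repulsion with exponent $1/(\alpha+2)$. The exponent balances a Chebyshev cost $(\Lambda/\omega)^{1/2}$ against a cost $\omega^{1/\alpha}$, which an oscillating potential can extract from the modes of $T$ below $\omega$.

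Several questions remain. Firstly, we have not determined how much of the factor $\log^2\Lambda$ is necessary. Secondly, the lower bounds use specially chosen right-hand sides and do not quantify how fine the mesh must be. Thirdly, Theorem 5.1(c) does not cover parameters above $\Lambda^{1/2}$ that are tuned to an individual potential. Finally, the circulant variant of the preconditioner and higher space dimensions are not treated here.
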